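# A Lower Bound on the Coupling Gain of Diffusive Lyapunov and Riccati Flows with Rank-One Data Shares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Malladi and Monshizadeh let $N$ agents, each holding one sample, split an unknown state matrix $A$ into rank-one shares and run diffusively coupled Lyapunov or Riccati equations. These flows work above a threshold on the coupling gain. We ask how far the threshold can be lowered by choosing the samples, the splitting and the undirected, unweighted graph. Let $A$ be Hurwitz, and put $\Omega=\sum_k|\mathrm{Im}\,\lambda_k(A)|$, $\tau=|\mathrm{tr}\,A|$ and $q=\Omega/\tau$. In fixed dimension, as $q\to\infty$ with $\log N=o(q)$, the threshold for mere boundedness of the Lyapunov flow is at least $(1-o(1))\Omega^2/(2d\tau)$, where $d$ is the average degree. The constant is optimal when all modes have the same damping ratio. The restriction on $N$ is needed: for such plants the threshold can be made zero, and the least number of agents that achieves this is $\exp(\Theta(q))$. The lower bound extends to Riccati flows whose controllers must meet a prescribed cost. It also limits the gain condition published for the PI-augmented Lyapunov flow, although an example shows that this flow itself can do better.

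## 1 Introduction

Data-driven design usually starts from a data matrix stored in one place. Malladi and Monshizadeh [1] removed this requirement. Each of their agents turns one sample into a rank-one share of the state matrix, inserts the share into a local Lyapunov or Riccati differential equation, and couples that equation to its neighbors with a gain $\gamma$. For all sufficiently large $\gamma$, the local states approach a small neighborhood of the centralized solution. A proportional-integral (PI) variant removes the remaining error.

*Motivation and challenges.* A large gain makes the flow stiff, so one would like the threshold to be small. The designer seems to have ample freedom. One may choose the experiment, collect more samples, change the right inverse that defines the shares, and rewire the graph. A lower bound must survive all these choices. A large-gain expansion is of little help, since its range of validity depends on the data and the graph. Moreover, distant agents may converge to very different matrices, so no common Lyapunov function is available.

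*Related work.* Blended dynamics and related methods give sufficient gains for a given network [2–4]. So does the remark after Theorem 2 of [1]. The diffusive flows have the form of the coupled equations for Markov jump linear systems [5, 6]. The dependence of such systems on the switching rate has been studied through examples [7, 8] and fast-switching expansions [9]. We know of no earlier bound on the threshold that holds over all rank-one splittings and all graphs.

Our proof uses subharmonicity of Lyapunov exponents in a complex parameter, an idea of Herman [10] and of Craig and Simon [11]. The resulting inequality is in the spirit of Bode's integral constraints [12]. Our threshold-free construction splits a matrix repeatedly in small steps, as is done for laminates [13].

*Contributions.* First, we bound the gain from below for every rank-one splitting on every connected, undirected, unweighted graph (Theorem 1). The bound is effective for lightly damped plants, and $N$ enters only through a logarithm. It covers boundedness of the diffusive Lyapunov flow and cost guarantees for the diffusive Riccati flow.

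Second, we show that the leading constant is optimal for the Lyapunov flow when all modes have the same damping ratio (Theorem 2).

Third, for every Hurwitz plant we construct samples and a graph on which the Lyapunov flow converges at every positive gain (Theorem 3). In fixed dimension and with a common damping ratio, exponentially many agents in $q$ are necessary and sufficient for this. With two samples per agent, at most $n$ agents suffice, where $n$ is the state dimension.

Section 3 states the problems, and Section 4 analyzes the equilibria. Section 5 proves the lower bound, and Section 6 gives the constructions. Section 7 compares the diffusive and PI flows on an oscillator. Two technical proofs are in the appendices.

## 2 Notations and preliminaries

We write $\|\cdot\|$ for the spectral norm, $M^H$ for the conjugate transpose and $\mathrm i$ for the imaginary unit. We put $t_+=\max(t,0)$ and $\log^+t=(\log t)_+$. Eigenvalues $\lambda_k$ and singular values $\sigma_k$ are counted with multiplicity. The letter $C$ denotes absolute constants. We use four standard facts.

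**(F1)** Weyl's inequalities give $\sum|\lambda_k(M)|\le\sum\sigma_k(M)$ and $\sum\log^+|\lambda_k(M)|\le\sum\log^+\sigma_k(M)$ [14, §3.3].

**(F2)** Let $\Sigma$ be Hermitian with $M^H\Sigma M-\Sigma>0$. Then the number of eigenvalues of $M$ of modulus greater than one equals the number of positive eigenvalues of $\Sigma$ [15, Ch. 13].

**(F3)** Suppose a continuous function on a closed half-strip is subharmonic inside, nonpositive on the boundary, and of at most linear growth. Then it is nonpositive (Phragmén–Lindelöf, [16, §2.3]).

**(F4)** For real matrices $F_i$ and weights $g_{ij}\ge0$, define on tuples of symmetric matrices
$$\mathcal L(P)_i=F_i^TP_i+P_iF_i+\sum_jg_{ij}(P_j-P_i).$$
The equation $\dot P=\mathcal L(P)$ preserves positive semidefiniteness, also when the $F_i$ depend on time. For constant $F_i$, the spectral abscissa of $\mathcal L$ is an eigenvalue. Moreover, $\mathcal L$ is Hurwitz if and only if there are $P_i>0$ with all $\mathcal L(P)_i<0$ [5, Ch. 3], [6, Ch. 3]. We call such a tuple a *supersolution*.

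## 3 Problem statement

Consider $\dot x=Ax+Bu$ with $x\in\mathbb R^n$ and $n\ge2$. In [1], agent $i$ holds a sample with state $x_i$ and computes the share $A_i=Ax_iy_i^T$, where $\sum_ix_iy_i^T=I$. Our lower bounds use only the following properties.

**Assumption 1.** The graph on the $N$ agents is connected, undirected and unweighted. The real matrices $A_i$ have rank at most one and sum to $A$.

We call such a graph with such shares a *network* for $A$. We denote its average degree by $d$ and put $F_i=NA_i$. For $Q>0$ and $D\ge0$, the diffusive flow is
$$\dot P_i=F_i^TP_i+P_iF_i+Q-P_iDP_i+\gamma\sum_{j\in\mathcal N_i}(P_j-P_i),\qquad P_i(0)=0.\tag{1}$$
The case $D=0$ is the Lyapunov flow of [1, Theorem 1]. The case $D=BR^{-1}B^T$ is the Riccati flow of [1, Theorem 3].

Call $\gamma>0$ *admissible* if the solution of (1) is bounded. The derivative $\dot P$ starts at $Q$ and solves a linear equation as in (F4), with matrices $F_i-DP_i(t)$. Hence the solution is nondecreasing, and for admissible $\gamma$ it converges to an equilibrium $P_i(\gamma)>0$.

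For $D=0$ and Hurwitz $A$, define the threshold
$$\gamma^*=\inf\{\gamma_0>0:\ \text{every }\gamma\ge\gamma_0\text{ is admissible}\}.$$
Here admissibility is equivalent to the existence of a supersolution, by (F4). So $\gamma^*$ depends on neither $Q$ nor the state coordinates. Any threshold for which [1, Theorem 1] holds is at least $\gamma^*$, whatever the required accuracy.

**Problem 1.** How small can $d\gamma^*$ be among the networks for $A$?

**Problem 2.** How many agents does a network with $\gamma^*=0$ need?

Our constructions are *realized by data*. This means that $A_i=Ax_iy_i^T$ with $y_i=(\sum_jx_jx_j^T)^{-1}x_i$, the minimum-norm choice computed in [1, Appendix A]. The property is invariant under changes of coordinates.

If $A$ is invertible, a sufficient condition is
$$F_i=r_i(\Theta r_i)^T\quad\text{for some vectors }r_i\text{ and one matrix }\Theta.\tag{2}$$
Indeed, put $x_i=A^{-1}r_i$ and $y_i=\Theta r_i/N$. Then $\sum x_iy_i^T=I$, and $y_i$ is a fixed linear function of $x_i$. This forces the stated formula.

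Throughout, $\Omega=\sum_k|\mathrm{Im}\,\lambda_k(A)|$.

## 4 Equilibria under rank-one splitting

A nonzero rank-one matrix is never skew-symmetric, in any inner product. Large shares therefore force neighbors to disagree, while the available damping limits the total disagreement.

To quantify this, fix an admissible $\gamma$, write $P_i=P_i(\gamma)$, and define
$$\tilde F_i=P_i^{1/2}F_iP_i^{-1/2},\qquad s=\frac1N\sum_i\|\tilde F_i\|,\qquad \delta=\frac1N\sum_i\mathrm{tr}(DP_i),$$
$$e_{ij}=\mathrm{tr}(P_i^{-1}P_j+P_j^{-1}P_i)-2n,\qquad \mathcal E=\sum_{\text{edges}}e_{ij},\qquad\Delta=\sqrt{N\mathcal E}.$$

**Lemma 1.** We have $P_i\le e^\Delta P_j$ for all $i,j$, and
$$\frac{\gamma\mathcal E}N=\delta-2\,\mathrm{tr}A-\frac1N\sum_i\mathrm{tr}(P_i^{-1}Q),\tag{3}$$
$$s\le\delta-\mathrm{tr}A+\gamma\sqrt{d\mathcal E/N}.\tag{4}$$

**Proof.** Multiply the $i$th equilibrium equation by $P_i^{-1}$, take traces and average. This gives (3).

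For an edge $\{i,j\}$, let $\mu_1\ge\dots\ge\mu_n>0$ be the eigenvalues of $P_i^{-1}P_j$. Then $e_{ij}=\sum_k\phi(\mu_k)$, where $\phi(\mu)=(1-\mu)^2/\mu=\phi(1/\mu)$. Since $|\log\mu|\le\sqrt{\phi(\mu)}$, Cauchy–Schwarz along a path gives the comparison $P_i\le e^\Delta P_j$ for all pairs.

Because $\tilde F_i$ has rank at most one, the largest eigenvalue of $\tilde F_i+\tilde F_i^T$ is $\mathrm{tr}F_i+\|\tilde F_i\|$. Multiplying the equilibrium equation by $P_i^{-1/2}$ on both sides therefore gives
$$\mathrm{tr}F_i+\|\tilde F_i\|\le\mathrm{tr}(DP_i)+\gamma\sum_{j\in\mathcal N_i}\big(1-\lambda_{\min}(P_i^{-1}P_j)\big).$$
Sum over $i$. Since $1-\mu\le\sqrt{\phi(\mu)}$ and $n\ge2$, each edge contributes $\gamma$ times
$$(1-\mu_n)+(1-1/\mu_1)\le\sqrt{2e_{ij}}.$$
Cauchy–Schwarz over the $Nd/2$ edges yields (4). ∎

This already bounds the gain needed for an accurate answer.

**Proposition 1.** Let $P^*>0$ solve $A^TP+PA+Q-PDP=0$, and put $\tau_*=-\mathrm{tr}(A-DP^*)$. If $\gamma$ is admissible, $\eta>0$, and $e^{-\eta}P^*\le P_i(\gamma)\le e^\eta P^*$ for all $i$, then
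$$d\gamma\ge\frac{(e^{-\eta}\Omega-2e^\eta\tau_*)_+^2}{2\tau_*(e^\eta-1)}.$$

**Proof.** The centralized equation gives $-2\,\mathrm{tr}A=\mathrm{tr}(P^{*-1}Q)-\mathrm{tr}(DP^*)$, so $2\tau_*=\mathrm{tr}(P^{*-1}Q)+\mathrm{tr}(DP^*)$. Hence $\delta-\mathrm{tr}A\le2e^\eta\tau_*$, and (3) gives $\gamma\mathcal E/N\le2(e^\eta-1)\tau_*$.

The nuclear and spectral norms agree on rank-one matrices. By the triangle inequality and (F1),
$$e^\eta s\ge\frac1N\sum_i\|P^{*1/2}F_iP^{*-1/2}\|\ge\Omega.$$
Now apply (4). ∎

## 5 A lower bound on the coupling gain

Proposition 1 needs all $P_i$ to be close to one matrix. The main result makes no such assumption.

**Theorem 1.** Let Assumption 1 hold, let $\gamma_0>0$ and $0<\tau\le\Omega$, and put $q=\Omega/\tau$. Suppose that every $\gamma\ge\gamma_0$ is admissible and satisfies $|\mathrm{tr}A|+\delta(\gamma)\le\tau$. Then
$$\gamma_0\ \ge\ \frac{\Omega^2}{2d\tau}\left(1-\frac{Cn\,(n+\log(Nq))}{q}\right)_+^2.\tag{5}$$
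In particular, if $D=0$, $A$ is Hurwitz and $\Omega\ge|\mathrm{tr}A|$, then $\gamma^*$ satisfies (5) with $\tau=|\mathrm{tr}A|$.

The theorem bounds the threshold. It does not assert that every smaller gain fails.

The proof uses one function of a complex variable, which measures damping on the real axis and frequency on the imaginary axis. Let $\theta(t)$ be the random walk that jumps to each neighbor at rate one, started from the uniform distribution. It is stationary and reversible. For $z\in\mathbb C$ and a horizon $T>0$, define
$$\dot\Phi_z=zF_{\theta(t)}\Phi_z,\quad\Phi_z(0)=I,\qquad v(z)=\frac1T\,\mathbb E\sum_{k=1}^n\Big|\log|\lambda_k(\Phi_z(T))|\Big|.$$
The function $v$ is unchanged by a complex change of basis. We need two lemmas about it.

**Lemma 2.** The function $v$ is continuous, subharmonic, even and $O(|z|)$. If $\gamma$ is admissible and $x=1/\gamma$, then for all real $y$,
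$$v(x+\mathrm iy)\le x(\delta-\mathrm{tr}A)+|y|\,s+\frac{n(1+\Delta)}T.\tag{6}$$

**Proof.** Liouville's formula and $|\log t|=2\log^+t-\log t$ give
$$v(z)=\frac2T\,\mathbb E\sum_k\log^+|\lambda_k(\Phi_z(T))|-\mathrm{tr}A\cdot\mathrm{Re}\,z.\tag{7}$$
By Jensen's formula, the sum is the average over $\varphi\in[0,2\pi]$ of $\log|\det(e^{\mathrm i\varphi}I-\Phi_z(T))|$. Since $\Phi_z(T)$ is entire in $z$, the sum is subharmonic. It is also continuous and at most $nT|z|\max_i\|F_i\|$. These properties pass to the expectation.

The inverse of $\Phi_z(T)$ is $\Phi_{-z}(T)$ evaluated on the reversed path. Reversibility therefore gives $v(-z)=v(z)$.

For (6), condition on $\theta(0)$, write $P_0=P_{\theta(0)}$, and put
$$f(i,\Phi)=\log\det(P_0+\Phi^HP_i\Phi)-\log\det P_0.$$
By concavity of $\log\det$, the generator of $(\theta,\Phi_z)$ applied to $f$ is at most
$$\mathrm{tr}\Big[(P_0+\Phi^HP_i\Phi)^{-1}\Phi^H\Big(\bar zF_i^TP_i+zP_iF_i+\sum_{j\in\mathcal N_i}(P_j-P_i)\Big)\Phi\Big].$$
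By the equilibrium equation multiplied by $x$, this equals
$$\mathrm{tr}\Big[\Pi\Big(\mathrm iy(\tilde F_i-\tilde F_i^T)+xP_i^{1/2}DP_i^{1/2}-xP_i^{-1/2}QP_i^{-1/2}\Big)\Big],$$
where $\Pi=P_i^{1/2}\Phi(P_0+\Phi^HP_i\Phi)^{-1}\Phi^HP_i^{1/2}$ satisfies $0\le\Pi\le I$.

Since $\tilde F_i$ has rank at most one, the Hermitian matrix $\mathrm iy(\tilde F_i-\tilde F_i^T)$ has at most one positive eigenvalue, which is at most $|y|\|\tilde F_i\|$. The generator is thus at most $|y|\|\tilde F_i\|+x\,\mathrm{tr}(DP_i)$. Dynkin's formula and stationarity give
$$\mathbb Ef(\theta(T),\Phi_z(T))\le n\log2+T(|y|s+x\delta).$$

Finally, let $M=P_0^{1/2}\Phi_z(T)P_0^{-1/2}$. By (F1) and $P_0\le e^\Delta P_{\theta(T)}$,
$$2\sum_k\log^+|\lambda_k(M)|\le\log\det(I+M^HM)\le n\Delta+f(\theta(T),\Phi_z(T)).$$
Substitution in (7) proves (6). ∎

**Lemma 3.** Let $m\ge\max(100,2N^2,\Omega)$ be an integer. Suppose that in some complex basis $\|F_i\|\le m$ for all $i$, and $A=\mathrm{diag}(\lambda_k(A))+U$ with $\|U\|\le1$. Then, for $T=m^{14}$ and $y=m^{-13}$,
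$$v(\mathrm iy)\ge y\,(\Omega-4n^2-1).$$

**Proof.** See Appendix A. ∎

**Proof of Theorem 1.** Dividing $A_i,Q,D,\gamma$ by $\tau$ leaves the equilibria unchanged, so assume $\tau=1$ and $\Omega=q$. Since $A$ has nonreal eigenvalues, $N\ge2$ and $1\le d<N$. We may assume $2d\gamma_0<q^2$, since otherwise (5) holds. For $\gamma\ge\gamma_0$, Lemma 1 gives
$$\Delta\le N\sqrt{2/\gamma},\qquad s\le1+\sqrt{2d\gamma}.\tag{8}$$

*Choosing a basis.* Apply (8) at $\gamma=\max(\gamma_0,2N^2)\le2N^2q^2$, where $\Delta\le1$. In a basis orthonormal for $P_1(\gamma)$, we get
$$\|F_i\|\le eNs\le b:=9N^3q.$$
Triangularize $A$ unitarily, and then conjugate by $\mathrm{diag}((nb)^k)$. The entries above the diagonal become at most $1/n$ in modulus. Hence Lemma 3 applies with $m=\lceil(nb)^n\rceil$. Fix $T=m^{14}$.

*Bounding $v$ on a half-strip.* Put
$$x_0=1/\max(\gamma_0,1/d),\qquad S=3+\sqrt{2d\gamma_0}.$$
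By (8), we have $n(1+\Delta)\le2nN^2\le m$ for all $\gamma\ge1/x_0$, and $s\le S$ at $\gamma=1/x_0$. Lemma 2, evenness and $v(0)=0$ give
$$v(x)\le|x|+m/T\quad(|x|\le x_0),\qquad v(\pm x_0+\mathrm iy)\le x_0+Sy+m/T\quad(y\ge0).$$

Let $h$ be the Poisson extension of $2\min(|t|,x_0)$ to the upper half-plane. Then $h(x)\ge|x|$ on $[-x_0,x_0]$. Also $h(\pm x_0+\mathrm iy)\ge x_0$, because a half-line has harmonic measure $1/2$ at points above its endpoint. Applying (F3) gives
$$v(x+\mathrm iy)\le Sy+m/T+h(x+\mathrm iy)\qquad(|x|\le x_0,\ y\ge0).$$

*Comparing the two bounds.* We have
$$h(\mathrm iy)=\frac{4y}\pi\int_0^\infty\frac{\min(t,x_0)}{t^2+y^2}\,dt\le\frac{4y}\pi\big(1+\log(1+x_0/y)\big).$$
Take $y=m^{-13}$, so that $m/T=y$ and $x_0/y\le m^{14}$. Lemma 3 yields
$$q-4n^2-1\le S+1+\frac4\pi\big(1+\log(1+m^{14})\big).$$
Therefore $q\le\sqrt{2d\gamma_0}+Cn(n+\log(Nq))$, which is (5). ∎

For the Riccati flow, the hypothesis on $\delta$ follows from a cost guarantee. Let $J(K)$ be the LQR cost for an initial state with identity covariance.

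**Corollary 1.** Let Assumption 1 hold and $D=BR^{-1}B^T$. Suppose that every $\gamma\ge\gamma_0$ is admissible, and that at these gains all controllers $K_i=-R^{-1}B^TP_i(\gamma)$ stabilize the plant with $J(K_i)\le\bar J$. Then (5) holds with $\tau=2\|D\|\bar J+2|\mathrm{tr}A|$, provided $0<\tau\le\Omega$.

**Proof.** Let $W>0$ solve $(A+BK_i)W+W(A+BK_i)^T+I=0$, and put $\delta_i=\mathrm{tr}(DP_i)=-\mathrm{tr}(BK_i)$. Then $\mathrm{tr}\,W^{-1}=2(\delta_i-\mathrm{tr}A)$. By Cauchy–Schwarz,
$$\delta_i^2\le\mathrm{tr}(K_i^TRK_iW)\,\mathrm{tr}(DW^{-1})\le2\bar J\|D\|(\delta_i+|\mathrm{tr}A|).$$
Thus $\delta_i\le2\bar J\|D\|+|\mathrm{tr}A|$, and Theorem 1 applies. ∎

For example, fix a skew-symmetric $A\ne0$, and let $B=Q=I$ and $R=\rho^2I$. The optimal cost is $n\rho$. As $\rho\to\infty$ with $\log N=o(\rho)$, staying within a factor two of it requires $\gamma_0\ge(1-o(1))\Omega^2\rho/(8nd)$.

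**Remark.** The gain condition after Theorem 2 of [1] is stated for the PI flow. With the integrator states omitted, the quadratic function used there decreases strictly along the linear part of (1) with $D=0$. The condition also persists as $\gamma$ increases. Hence every gain that it certifies is at least $\gamma^*$, and so is subject to Theorem 1.

## 6 Networks that attain the bound

In this section $D=0$ and $A$ is Hurwitz. The networks below are designed with knowledge of $A$. Their purpose is to show how far (5) is tight.

**Theorem 2.** For every integer $M\ge1$, there is a network for $A$, realized by data, with $N\le2n(M+1)$ and
$$d\gamma^*\le\Big(1+\frac3{2M}\Big)\sum_{k=1}^n\frac{(\mathrm{Im}\,\lambda_k)^2}{2|\mathrm{Re}\,\lambda_k|}.$$
If all ratios $|\mathrm{Im}\,\lambda_k|/|\mathrm{Re}\,\lambda_k|$ are equal, the sum is $\Omega^2/(2|\mathrm{tr}A|)$.

**Theorem 3.** Let $q_{\max}=\max_k|\mathrm{Im}\,\lambda_k|/|\mathrm{Re}\,\lambda_k|$. There is a network for $A$, realized by data, with $\gamma^*=0$ and
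$$N\le n\exp\big(C(1+q_{\max})\big).$$
Conversely, if $q=\Omega/|\mathrm{tr}A|\ge1$, then every network with $\gamma^*=0$ has
$$\log N\ge\frac q{Cn}-n-\log q.$$

With a common damping ratio we have $q=q_{\max}$. For fixed $n$ and $q\to\infty$, the answer to Problem 2 is then $\exp(\Theta(q))$. A zero threshold guarantees convergence only, and accuracy remains subject to Proposition 1.

We need three lemmas. The first reduces the constructions to blocks of size at most two. A scalar block has a one-agent network with threshold zero.

**Lemma 4.** Let $A$ be in real Schur form with $p$ diagonal blocks. Suppose block $k$ has a network, realized by data, with $N_k$ agents and threshold $\gamma_k^*$. Joining these graphs by $p-1$ suitable edges gives a network for $A$, realized by data, with $N=\sum N_k$ and $\gamma^*\le\max_kN\gamma_k^*/N_k$.

**Proof.** Choose a root in each graph and join the roots in a path. Pad the samples with zeros. Their Gram matrix is block diagonal, so the $y_i$ are padded in the same way. Each share of group $k$ is then block upper triangular. Its $k$th diagonal block is the original share, and its other diagonal blocks vanish.

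Fix $\gamma>\max_kN\gamma_k^*/N_k$, and consider the $k$th diagonal blocks alone. Group $k$ in isolation has a supersolution. Let $\varphi$ vanish on group $k$ and solve the Dirichlet problem $\sum_{j\in\mathcal N_i}(\varphi_j-\varphi_i)=-1$ elsewhere. Outside the group, put $P_i=P_{\rm root}+\epsilon\varphi_iI$.

The group is attached only at its root, so $\mathcal L(P)_i=-\gamma\epsilon I$ outside it. The inequality at the root changes by $O(\epsilon)$. For small $\epsilon>0$ we obtain a supersolution $P^{(k)}$ on the whole graph.

Finally, $\mathrm{blkdiag}(t^kP_i^{(k)})$ is a supersolution for large $t$. Indeed, after congruence by $\mathrm{blkdiag}(t^{-k/2}I)$, the off-diagonal blocks of $\mathcal L(P)_i$ tend to zero. ∎

**Lemma 5.** Let $A=\begin{bmatrix}-\varepsilon&\omega\\-\omega&-\varepsilon\end{bmatrix}$ with $\varepsilon,\omega>0$. Put $r=\sqrt{\varepsilon^2+\omega^2}$ and $F_\pm=A\pm r\,\mathrm{diag}(1,-1)$. Place $F_+$ and $F_-$ on the two sides of a connected $d$-regular bipartite graph. This network is realized by data, and $d\gamma^*\le\omega^2/\varepsilon$.

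**Proof.** Both matrices have determinant zero. Their mean is invertible, so their ranges are independent and (2) holds. Put $g=d\gamma$, $\chi=(\varepsilon+g)^2+\omega^2$ and
$$P_\pm=I\pm\frac r\chi\begin{bmatrix}\varepsilon+g&\omega\\\omega&-\varepsilon-g\end{bmatrix}.$$
These matrices are positive definite because $r^2<\chi$. Direct multiplication gives
$$F_\pm^TP_\pm+P_\pm F_\pm+g(P_\mp-P_\pm)=\frac{2g}\chi(\omega^2-\varepsilon^2-\varepsilon g)\,I,$$
which is negative definite for $g\ge\omega^2/\varepsilon$. ∎

**Lemma 6.** A real $2\times2$ matrix with eigenvalues $-\varepsilon\pm\mathrm i\omega$, where $\varepsilon,\omega>0$, has a network realized by data with $\gamma^*=0$ and $\log N\le C(1+\omega/\varepsilon)$.

**Proof.** See Appendix B. The graph has $O(1+\omega/\varepsilon)$ geometrically spaced mixing rates, and the oscillation is built up in small steps across them. ∎

**Proof of Theorem 2.** For each nonreal pair $-\varepsilon_k\pm\mathrm i\omega_k$, put $c_k=\omega_k^2/\varepsilon_k$. Then $S=\sum c_k$ is the sum in the theorem. Apply Lemma 5 on a cycle of length $N_k=2\lceil Mnc_k/S\rceil+2$, and use one agent for each real eigenvalue.

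Lemma 4 gives $N\le2n(M+1)$ and $\gamma^*\le NS/(4Mn)$. There are at most $N+n$ edges, so $dN\le2n(2M+3)$. The bound follows. ∎

**Proof of Theorem 3.** Combine Lemmas 4 and 6. For the converse, let $\gamma_0\to0$ in (5). ∎

**Remark.** The proof of Lemma 4 does not use the rank of the shares. An agent allowed two samples can hold a whole Schur block, so at most $n$ such agents achieve $\gamma^*=0$. For the threshold, the reduction to one sample per agent thus carries an exponential cost.

## 7 Case study: a damped oscillator

Take $A$ as in Lemma 5, with $q=\omega/\varepsilon\to\infty$. By Theorem 1 and Lemma 5, the best value of $d\gamma^*$ among networks with $\log N=o(q)$ is
$$(1+o(1))\,\omega^2/\varepsilon.$$
Two agents joined by an edge attain it. Subexponentially many additional samples bring no improvement to leading order.

On the same two agents, the PI flow of [1, Theorem 2] converges at a much smaller gain. That flow adds $\gamma\sum_{j\in\mathcal N_i}(Y_j-Y_i)$ to (1) with $D=0$, where $\dot Y_i=-\gamma\sum_{j\in\mathcal N_i}(P_j-P_i)$.

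**Proposition 2.** On this two-agent network, the PI flow satisfies $P_\pm(t)\to P^*$ whenever $\gamma>4r^{3/2}\varepsilon^{-1/2}$.

**Proof.** Put $\kappa=2\gamma$. Let $U,V,Y$ be the deviations of $(P_++P_-)/2$, $(P_+-P_-)/2$ and $(Y_+-Y_-)/2$ from an equilibrium with $P_\pm=P^*$. Then
$$\dot U=\mathcal AU+\mathcal BV,\qquad\dot V=\mathcal BU+(\mathcal A-\kappa)V-\kappa Y,\qquad\dot Y=\kappa V.$$
Here $\mathcal A$ and $\mathcal B$ are the Lyapunov operators of $A$ and $r\,\mathrm{diag}(1,-1)$. For the Frobenius inner product, both have norm at most $2r$, and $\mathcal A+2\varepsilon$ is skew.

An eigenvector with eigenvalue $\zeta$, $\mathrm{Re}\,\zeta\ge0$, would satisfy
$$(\zeta^2+\kappa\zeta+\kappa^2-\zeta\mathcal A)Y=\mathcal B\,\zeta(\zeta-\mathcal A)^{-1}\mathcal BY.$$
We have $|\zeta^2+\kappa\zeta+\kappa^2|\ge\max(\kappa|\zeta|,\kappa^2/4)$ and $\kappa\ge4r$. So the left side has norm at least $\kappa^2\|Y\|/8$. Since $\|\zeta(\zeta-\mathcal A)^{-1}\|\le1+r/\varepsilon\le2r/\varepsilon$, the right side has norm at most $8r^3\|Y\|/\varepsilon$. Hence $Y=0$, and then $V=U=0$. ∎

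Thus a gain of order $\omega\sqrt q$ suffices for the PI flow here, whereas the condition in [1] requires order at least $\omega q$. That condition is conservative by an unbounded factor.

## 8 Conclusions

For lightly damped plants, rank-one shares impose a gain threshold on the diffusive Lyapunov flow. In fixed dimension, no choice of data or undirected, unweighted graph removes it with subexponentially many agents. For plants with a common damping ratio, we determined the optimal leading constant of the threshold and the exponential order of the network size that removes it. The corresponding questions for unequal damping ratios and for the PI flows remain open.

## Appendix A: Proof of Lemma 3

*Averaging.* Put $\Gamma_0(t)=\int_0^t(F_{\theta(t')}-A)\,dt'$. A unit vector with zero mean has two entries at least $N^{-1/2}$ apart. Cauchy–Schwarz along a path therefore shows that the spectral gap of the walk is at least $N^{-2}$.

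The Frobenius and spectral norms of each $F_i$ agree. Integrating the stationary covariance gives
$$\mathbb E\|\Gamma_0(t)\|^2\le2N^2m^2t\le m^{17}\qquad(t\le T).$$
Apply Chebyshev's inequality at level $m^{11}$ to the $m^4$ times $m^{10},2m^{10},\dots,T$. Since $\Gamma_0$ is $2m$-Lipschitz, with probability at least $1-1/m$ we have
$$\sup_{t\le T}\|\Gamma_0(t)\|\le3m^{11}.$$

Work on this event, with $z=\mathrm iy$. Put
$$\Gamma(t)=\Gamma_0(t)-\tfrac tT\Gamma_0(T),\qquad\bar A=A+\Gamma_0(T)/T,\qquad W=(I+z\Gamma)^{-1}\Phi_z.$$
Then $\|z\Gamma\|\le6m^{-2}$, $W(0)=I$, $W(T)=\Phi_z(T)$, and
$$\dot W=z\big[\bar A+(I+z\Gamma)^{-1}(zF_\theta\Gamma-z\Gamma\bar A)\big]W.$$
The matrix $\bar A$ is an average of the $F_i$, so $\|\bar A\|\le m$. Hence
$$\dot W=\mathrm iy\big(\mathrm{diag}(\lambda_k(A))+E(t)\big)W,\qquad\|E(t)\|\le1+3m^{-3}+24/m<2.$$

*Counting eigenvalues.* Put $h_k=-\mathrm{Im}\,\lambda_k(A)$ and $g_k=(yT)^{-1}\log|\lambda_k(W(T))|$. Let $c\in\mathbb R$ have distance at least $2$ from all $h_k$, and put $\Sigma=\mathrm{diag}(\mathrm{sign}(h_k-c))$. Then
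$$\frac d{dt}\big(e^{-2cyt}W^H\Sigma W\big)=ye^{-2cyt}W^H\big(2\,\mathrm{diag}|h_k-c|+\mathrm i\Sigma E-\mathrm iE^H\Sigma\big)W>0.$$
By (F2) applied to $e^{-cyT}W(T)$, equally many $g_k$ and $h_k$ exceed $c$.

The excluded values of $c$ have total length at most $4n$. After sorting both lists, it follows that $|g_k-h_k|\le4n$ for every $k$. Thus $\sum|g_k|\ge\Omega-4n^2$ on the event. Since $m\ge\Omega$,
$$v(\mathrm iy)/y\ge(1-1/m)(\Omega-4n^2)_+\ge\Omega-4n^2-1.\qquad\blacksquare$$

## Appendix B: Proof of Lemma 6

Rescale time and change coordinates so that $A=\begin{bmatrix}-1&1\\-q^2&-1\end{bmatrix}$, with $q=\omega/\varepsilon$. Let $\eta\in(0,1/2]$ be a small absolute constant. The constants $c,C>0$ below do not depend on $\eta$, $q$ or $\gamma$.

### B.1 The network

Define
$$F(u)=\begin{bmatrix}u-1&1\\1-u^2&-u-1\end{bmatrix}=\begin{bmatrix}1\\-u-1\end{bmatrix}\begin{bmatrix}u-1&1\end{bmatrix}.$$
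This family has the form (2), with $\Theta(r_1,r_2)^T=(-2r_1-r_2,\,r_1)^T$. Its mean is $A$ whenever $u$ has mean zero and variance $1+q^2$.

Put $a_1=\nu_1=1/\sqrt2$, and define positive numbers recursively by
$$a_j^2=\min(\eta^2\nu_{j-1},\ 1+q^2-\nu_{j-1}^2),\qquad\nu_j^2=\nu_{j-1}^2+a_j^2.$$
Stop at the first $L$ with $\nu_L^2=1+q^2$. Each increment $\nu_j-\nu_{j-1}$ is at most $\eta^2/2$, and each except the last is at least $\eta^2/3$. Therefore
$$2\le L\le2+3\eta^{-2}\sqrt{1+q^2}.$$

The agents are the pairs $(\sigma,t)\in\{\pm1\}^L\times\mathbb Z/4^L\mathbb Z$, so $N=8^L$. Agent $(\sigma,t)$ has the matrix $F(\sum_ja_j\sigma_j)$. Let $\sigma^j$ denote $\sigma$ with its $j$th sign flipped. Whenever $\sigma_j=1$, join $(\sigma,t)$ to $(\sigma^j,t+t')$ for $0\le t'<4^{L-j}$. The shifts $0$ and $1$ make the graph connected.

Fix $\gamma>0$ and put $\kappa_j=2\gamma4^{L-j}$ for $j\le L$, and $\kappa_{L+1}=0$. On functions of $\sigma$ alone, the coupling acts as $-\mathcal K$, where
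$$\mathcal Kf(\sigma)=\sum_j\frac{\kappa_j}2\big(f(\sigma)-f(\sigma^j)\big).$$
The Walsh function $\prod_{j\in S}\sigma_j$ is an eigenfunction of $\mathcal K$ with eigenvalue $\sum_{j\in S}\kappa_j$.

A supersolution on the cube lifts to the graph. By (F4), it suffices to show that for every real $\alpha\ge0$, the equation
$$\alpha P=F^TP+PF-\mathcal KP\tag{9}$$
has only the zero solution on the cube.

### B.2 Separating fast and slow signs

For a cutoff $k\in\{1,\dots,L\}$, put
$$\nu=\nu_k,\quad w=\sum_{j\le k}a_j\sigma_j,\quad\zeta=\sum_{j>k}a_j\sigma_j,\quad\xi=\frac{w^2-\nu^2}\nu,\quad\vartheta=1-\nu^{-2}\in[-1,1).$$
The shear $Z=\begin{bmatrix}1&0\\\zeta&1\end{bmatrix}$ satisfies $ZF(w+\zeta)Z^{-1}=F(w)$. Substitute
$$P=Z^T\begin{bmatrix}\nu^2f_1&\nu f_2\\\nu f_2&f_3\end{bmatrix}Z.$$
Flipping a sign $j>k$ changes $\zeta$ by $-2a_j\sigma_j$. Equation (9) becomes
$$(G-H)f=(V_0+V_1+V_2)f,\tag{10}$$
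where $G=\alpha+2+\mathcal K$ and
$$Hf=\nu\,(-2\vartheta f_2,\ f_1-\vartheta f_3,\ 2f_2),\qquad V_0f=(2wf_1-2\xi f_2,\ -\xi f_3,\ -2wf_3),$$
$$V_1f(\sigma)=-\sum_{j>k}\frac{\kappa_ja_j\sigma_j}\nu(2f_2,f_3,0)(\sigma^j),\qquad V_2f(\sigma)=\sum_{j>k}\frac{2\kappa_ja_j^2}{\nu^2}(f_3,0,0)(\sigma^j).$$

Let $\|f\|^2$ be the mean of $f_1^2+2f_2^2+f_3^2$ over the cube. For $j>k$ we have $a_j^2\le\eta^2(j-k)\nu$, and the $\kappa_j$ decay geometrically. Hence
$$\|V_1\|\le C\eta\,\kappa_{k+1}\nu^{-1/2},\qquad\|V_2\|\le C\eta^2\kappa_{k+1}\nu^{-1}.\tag{11}$$

### B.3 Small gains

Suppose $\kappa_1\le\eta^{-1/2}$, and take $k=1$. View $f$ as a symmetric matrix. Then $2-H-V_0$ acts as $f\mapsto2(E_{\sigma_1}f+fE_{\sigma_1})$, where
$$E_\pm=\frac12\Big(I-\frac1{\sqrt2}\begin{bmatrix}\pm1&1\\1&\mp1\end{bmatrix}\Big)$$
are orthogonal projections onto distinct lines.

On pairs of symmetric matrices, the form $\|E_+f_+\|_F^2+\|E_-f_-\|_F^2+\|f_+-f_-\|_F^2$ is positive definite. The remaining terms of $G$ are nonnegative, so
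$$\langle f,(G-H-V_0)f\rangle\ge c\min(1,\kappa_1)\|f\|^2\ge c\eta^{1/2}\kappa_1\|f\|^2.$$
By (11), $\|V_1+V_2\|\le C\eta\kappa_1$. For small $\eta$, (10) forces $f=0$.

### B.4 All other gains

Suppose $\kappa_1>\eta^{-1/2}$. Let $k$ be the largest index with $\kappa_k\ge\nu_k$, so that $\kappa_{k+1}\le2\nu$. Put
$$W=(G+\nu)^{-1/2},\qquad\tilde V=W(V_0+V_1+V_2)W.$$

*The size of $\tilde V$.* Let $\chi$ be a Walsh function containing $\sigma_j$. Multiplication by $\chi$ exchanges the Walsh functions in pairs, and one member of each pair contains $\sigma_j$. Thus $\|W\chi W\|\le(\nu\kappa_j)^{-1/2}$.

For $j\le k$ we have $\kappa_j\ge4^{k-j}\nu$ and $a_j\le\sqrt\nu$. For $2\le j\le k$ we have the stronger bound $a_j\le\eta\sqrt\nu$. Also $a_1\kappa_1^{-1/2}\le\eta^{1/4}$. Since $\xi=\frac2\nu\sum_{i<j\le k}a_ia_j\sigma_i\sigma_j$, it follows that
$$\|WwW\|\le\frac{\eta^{1/4}+2\eta}{\sqrt\nu},\qquad\|W\xi W\|\le\frac{2\eta}\nu\sum_{i\le k}(k-i)2^{i-k}\le\frac{4\eta}\nu.$$
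Together with (11) and $\|W\|^2\le1/\nu$, this gives
$$\|\tilde V\|\le C\mu,\qquad\|WV_2W\|\le C\eta^2/\nu,\qquad\text{where }\mu=\eta^{1/4}\nu^{-1/2}.\tag{12}$$

*The unperturbed resolvent.* Let $\mathbf e=(\vartheta,0,1)^T$ and $\ell=(1,0,\vartheta)^T$. Then $H\mathbf e=0$ and $H^2+4\nu^2\vartheta I=2\nu^2\mathbf e\ell^T$. For scalar $g\ge2$, these identities give
$$(g-H)^{-1}=\frac{g+H+2\nu^2g^{-1}\mathbf e\ell^T}{g^2+4\nu^2-4}.$$
The denominator is at least $(g^2+4\nu^2)/3$. So $(g+\nu)(g-H)^{-1}$ is a matrix of norm at most $C$ plus $\rho(g)\mathbf e\ell^T$, where $0\le\rho(g)\le C\nu/g$.

Let $\Pi$ average over $\sigma_1,\dots,\sigma_k$. On the range of $I-\Pi$ we have $G\ge\kappa_k\ge\nu$. Therefore
$$(G+\nu)(G-H)^{-1}=R_1+R_2,\qquad R_2=\rho(G)\,\Pi\,\mathbf e\ell^T,$$
with $\|R_1\|\le C$ and $\|R_2\|\le C\nu$.

*The cancellation.* Put $h=W^{-1}f$. By (10), $h=h_1+h_2$, where $h_1=R_1\tilde Vh$ and $h_2=R_2\tilde Vh$. The function $h_2$ is a scalar function times $\mathbf e$, and it lies in the range of $\Pi$.

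Since $w$ and $\xi$ have mean zero, $\Pi V_0\Pi=0$. The formula for $V_1$ gives $\ell^TV_1\mathbf e=0$. The operator $W$ acts componentwise and commutes with $\Pi$, so only $V_2$ contributes to $R_2\tilde Vh_2$. By (12),
$$\|h_1\|\le C\mu(\|h_1\|+\|h_2\|),\qquad\|h_2\|\le C\nu\mu\|h_1\|+C\eta^2\|h_2\|.$$
Here $\mu\le2\eta^{1/4}$ and $\nu\mu^2=\eta^{1/2}$. For a sufficiently small absolute $\eta$, these inequalities force $h_1=h_2=0$.

Thus (9) has no nonzero solution for any $\gamma>0$. Hence $\gamma^*=0$, and $\log N=L\log8=O(1+q)$. ∎
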